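# Optimal oracle complexity of high-order methods for uniformly quasiconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many derivative evaluations are needed to minimize a smooth uniformly quasiconvex function over a known closed convex set in high dimension. Let $p>1$ be the order of smoothness, $q\ge2$ the degree of the modulus, and $\kappa$ the associated condition number. (i) Reducing the distance to the minimizer by a constant factor takes $\widetilde\Theta(\kappa^{1/p+1/(3p-2)})$ evaluations. The method is deterministic, and the lower bound also covers randomized methods. (ii) If the boundary of the feasible set is far away, the randomized complexity falls to $\widetilde\Theta(\kappa^{(4p-2)/(p(4p-3))})$. Both exponents exceed the exponent $2/(3p-2)$ of uniformly convex optimization. For $p\ge2$, both are smaller than the exponent $2/p$ guaranteed by high-order proximal-point iterations. In particular, constrained strongly quasiconvex minimization with a Lipschitz gradient has complexity $\widetilde\Theta(\kappa^{3/4})$.

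**Key words.** uniformly quasiconvex functions, high-order methods, constrained optimization, acceleration, lower complexity bounds

**MSC codes.** 65K05, 68Q25, 90C26, 90C60

## 1. Introduction

We study the problem
$$\min_{x\in C}\ \varphi(x),\tag{1.1}$$
where $C\subseteq\mathbb R^n$ is closed and convex and $\varphi$ is uniformly quasiconvex on $C$ with modulus $\rho t^q$, for some $\rho>0$ and $q\ge2$. This means that
$$\varphi(\lambda x+(1-\lambda)y)+\lambda(1-\lambda)\rho\|x-y\|^q\le\max\{\varphi(x),\varphi(y)\}\tag{1.2}$$
for all $x,y\in C$ and $\lambda\in[0,1]$. The class goes back to Polyak [18] and to Vladimirov, Nesterov and Chekanov [19]. For the strongly quasiconvex case $q=2$, see the survey [9].

Building on Lara's work [12], Ahookhosh, Iusem, Kabgani and Lara [1] analyzed the high-order proximal-point algorithm
$$x^{k+1}\in\operatorname*{argmin}_{y\in C}\Big(\varphi(y)+\frac1{p\gamma}\|y-x^k\|^p\Big)\tag{HiPPA}$$
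for (1.1). They proved linear convergence for $p=q$ and suitable $\gamma$, and superlinear convergence for $p>q$. Related results for quasar-convex functions appear in [2]. Each HiPPA step requires a global minimizer of a function that need not be quasiconvex. These rates therefore do not say how much local information about $\varphi$ is needed to solve (1.1), or whether the method can be accelerated. We answer both questions.

Fix a real number $p>1$ and put $r=\lceil p\rceil-1$. We assume that $\varphi$ is $r$ times continuously differentiable near $C$ and that
$$\|D^r\varphi(x)-D^r\varphi(y)\|\le L\|x-y\|^{p-r},\qquad\forall x,y\in C.\tag{1.3}$$
Thus $p=2$ means a Lipschitz gradient and $p=3$ a Lipschitz Hessian. An *oracle call* at $x\in C$ returns the value and the derivatives of $\varphi$ at $x$ up to order $r$. A method knows $C,p,q,L,\rho$, a point $x^0\in C$, and a radius $R\ge\|x^0-\bar x\|$, where $\bar x$ is the minimizer. We count only oracle calls and seek bounds independent of $n$. The *condition number* is
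$$\kappa:=LR^{p-q}/\rho.$$
We call the problem *interior* if $C$ contains the ball of radius $5R$ about $x^0$. Unconstrained problems are interior.

For uniformly convex functions and integer $p$, the optimal cost of reducing $R$ by a constant factor is $\kappa^{2/(3p-2)}$, up to logarithms; see [3, 4, 7, 8, 14, 15]. Acceleration is also understood for quasar-convex functions [11]. Those analyses bound $\langle\nabla\varphi(x),x-\bar x\rangle$ from below by a multiple of $\varphi(x)-\varphi(\bar x)$, which (1.2) alone does not allow.

For strongly quasiconvex functions and $p=2$, the analysis of the gradient method in [13] gives $O(\kappa^2)$ calls. Extragradient methods for constrained problems are studied in [21]. HiPPA with $\gamma=1/L$ needs $O(\kappa)$ steps when $p=q=2$ [1], and $O(\kappa^{2/p})$ steps whenever $p\ge2$ (Remark 4.6).

### 1.1. Contribution

Define
$$\beta_p:=\frac1p+\frac1{3p-2},\qquad \alpha_p:=\frac{4p-2}{p(4p-3)}<\beta_p.$$
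We prove two results for all $p>1$ and $q\ge2$.

**(i) Optimal complexity of problem (1.1).** A deterministic method reduces $R$ by a constant factor with $\widetilde O(\kappa^{\beta_p})$ calls (Theorem 4.4). No randomized method has a smaller exponent (Theorem 5.3). For integer $p$, the optimal complexity is thus the geometric mean of the HiPPA bound and the uniformly convex complexity.

**(ii) Optimal complexity of interior problems.** For interior problems, the optimal randomized exponent is $\alpha_p$. Hence a fully known constraint set can make the problem polynomially harder, at every order of smoothness.

| Oracle | $p$ | HiPPA steps | **Problem (1.1)** | **Interior problems** | Uniformly convex |
|---|---|---|---|---|---|
| first order | 2 | $1$ | $3/4$ | $3/5$ | $1/2$ |
| second order | 3 | $2/3$ | $10/21$ | $10/27$ | $2/7$ |
| third order | 4 | $1/2$ | $7/20$ | $7/26$ | $1/5$ |

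*Table 1. Exponents of $\kappa$.*

A HiPPA step is a projection onto a sublevel set. Our method approximates a similar projection from a fixed anchor, but it moves a chord of the sublevel set instead of a point. On a short chord, $\varphi$ is nearly a polynomial. So either the chord contains a much better point, or the sublevel sets are receding from the anchor at a definite speed. The second alternative can occur only a limited number of times.

Several ingredients have precedents. Lemma 3.1 uses Nesterov's estimate for normalized gradient steps [16]. Lemma 4.1 combines contracted feasible sets, as in [6], with a bisection that takes the place of the segment searches in [11, 17]. The outer approximations follow Haugazeau [10]. The lower bounds use Nemirovski's chain [15], soft maxima as in [7], and randomly hidden directions as in [20].

### 1.2. Organization

Section 2 fixes notation and parameters. Section 3 proves the alternative for chords. Section 4 presents the method and its complexity, and Section 5 proves the matching lower bounds. Section 6 concludes.

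## 2. Preliminaries and notation

The closed Euclidean ball is denoted by $B(x;s)$, logarithms are natural, and $s_+=\max\{s,0\}$. Constants in $O(\cdot)$ depend only on $p$ and $q$. A tilde hides logarithmic factors.

Dividing (1.2) by $\lambda$ after subtracting $\varphi(y)$, and letting $\lambda\downarrow0$, gives the known implication [19]
$$\varphi(x)\le\varphi(y)\ \Longrightarrow\ \langle\nabla\varphi(y),y-x\rangle\ge\rho\|x-y\|^q.\tag{2.1}$$
Taking $\lambda=1/2$ gives $\varphi(y)-\varphi(\bar x)\ge\frac\rho4\|y-\bar x\|^q$. By (1.3), the Taylor polynomial $T_x$ of degree $r$ at $x$ satisfies
$$|\varphi(y)-T_x(y)|\le L\|y-x\|^p,\qquad\forall x,y\in C.\tag{2.2}$$

Lower-order derivatives enter our bounds only through the logarithm of
$$\Lambda:=c_p\Big(2+\sum_{k=1}^r\|D^k\varphi(x^0)\|R^{k-p}/L\Big),$$
where $c_p\ge1$ is a sufficiently large constant. One oracle call determines $\Lambda$.

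**Normalization.** Through the proof of Theorem 4.4, we assume $\kappa\ge2$ and replace $\varphi$ by $\varphi(x^0+R\,\cdot)/(LR^p)$. Then $x^0=0$, $R=L=1$ and $\rho=1/\kappa$. Put $\vartheta=\min\{1,p-1\}$. Taylor's theorem gives, on $C\cap B(0;5)$,
$$\|\nabla\varphi(x)\|\le\Lambda,\qquad\|\nabla\varphi(x)-\nabla\varphi(y)\|\le\Lambda\|x-y\|^\vartheta.$$

**Parameters.** The method has two modes.

- The *general mode* applies to every $C$. It uses $X=C\cap B(0;1)$ and $\zeta=\beta_p$.
- The *interior mode* requires $B(0;5)\subseteq C$. It uses $X=B(0;4)$ and $\zeta=\alpha_p$.

For a sufficiently small constant $c=c(p,q)>0$, set
$$\mu=\frac c\kappa,\qquad m=\mu^{\zeta/2},\qquad\mathcal L=\log\frac\Lambda\mu,\qquad\sigma=\frac{c\mu^{1/p}}{\mathcal L},$$
$$\tau_0=\frac{\sigma\mu}\Lambda,\qquad\theta=c\Big(\frac\mu{m^p}\Big)^{\frac1{p-1}},\qquad\bar\lambda=c\Big(\frac\mu\Lambda\Big)^{1/\vartheta}.$$
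Let $\omega=1$ in the general mode and $\omega=m$ in the interior mode. Since $p\zeta\le2$ and $\log(1/\tau_0)\le4\mathcal L$, a small $c$ ensures
$$2\mu\kappa\le2^{-q},\qquad\theta\le1,\qquad\sigma\le3\sigma\log(1/\tau_0)\le\mu^{1/p}\le m\le\min\{\omega,1/32\}.\tag{2.3}$$
It also ensures that, for $x,x'\in C\cap B(0;5)$ and $0\le\lambda'\le2\lambda\le2\bar\lambda$,
$$\varphi(x+\lambda'(x'-x))\le\varphi(x)+\min\big\{\mu,\ \lambda'\langle\nabla\varphi(x),x'-x\rangle+\mu\lambda\big\}.\tag{2.4}$$

## 3. Chords of sublevel sets: Construction and properties

This section defines a convex family of chords and a strongly convex cost on it. The interior mode needs a supporting halfspace whose boundary passes close to $\bar x$, so we construct one first.

**Lemma 3.1 (A nearly tight halfspace).** *In the interior mode, $\lceil m^{-2}\rceil$ calls suffice either to find $\bar x$, or to sample a point $a\in B(0;1)$ for which $u=\nabla\varphi(a)/\|\nabla\varphi(a)\|$ satisfies*
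$$\mathbb P\big(\langle u,a-\bar x\rangle\le2m\big)\ge1/2.$$

*Proof.* Let $a_0=0$ and $u_k=\nabla\varphi(a_k)/\|\nabla\varphi(a_k)\|$, and let $a_{k+1}$ be the projection of $a_k-mu_k$ onto $B(0;1)$. If a gradient vanishes, then $a_k=\bar x$ by (2.1). Otherwise,
$$0\le2m\langle u_k,a_k-\bar x\rangle\le\|a_k-\bar x\|^2-\|a_{k+1}-\bar x\|^2+m^2.$$
Hence the mean of $\langle u_k,a_k-\bar x\rangle$ over $0\le k<\lceil m^{-2}\rceil$ is at most $m$. Choose $k$ uniformly and apply Markov's inequality. ∎

**Definition 3.2 (Chords).** A *chord* is a pair $w=(x,\tau)$ in the set $D$ defined below. It has endpoints $e_0(w)=x$ and $e_1(w)$, and cost $h(w)$. To a point $z$ we associate a short chord $w(z)$.

**(a)** In the general mode, the anchor is $a=0$, and
$$D=\{(x,\tau):\ \tau_0\le\tau\le\tfrac12,\ x\in(1-\tau)X\},\qquad e_1(w)=\frac x{1-\tau},$$
$$h(w)=\|x\|+\|x\|^2+(1-\tau)^2+3\sigma\log(1/\tau),\qquad w(z)=((1-\tau_0)z,\tau_0).$$

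**(b)** In the interior mode, $a$ and $u$ come from Lemma 3.1, and
$$D=\{(x,\tau):\ \tau_0\le\tau\le\sigma,\ x\in X,\ \langle u,x-a\rangle\le0\},\qquad e_1(w)=x+\tau u,$$
$$h(w)=\langle u,a-x\rangle+\omega\|x\|^2+3\sigma\log(1/\tau),\qquad w(z)=(z,\tau_0).$$

In both modes, put
$$F(w)=\max_{i=0,1}\varphi(e_i(w)),\qquad d(t)=\inf\{h(w):w\in D,\ F(w)\le t\}.$$
The function $d$ is nonincreasing. We call the anchor *good* if $h(w(\bar x))\le4\omega$.

**Lemma 3.3 (Basic properties).** *The following statements hold:*

**(a)** *$D$ is compact and convex. Each $e_i$ is $3$-Lipschitz and takes values in $C\cap B(0;5)$. For $y,w\in D$ and $\lambda\in[0,1]$, there is $\lambda'\in[0,\min\{1,2\lambda\}]$ such that*
$$e_i(y+\lambda(w-y))=e_i(y)+\lambda'(e_i(w)-e_i(y)).$$
*In particular, preimages of convex sets under $e_i$ are convex.*

**(b)** *On $D$, we have $0\le h\le6$, and $h-\omega\|\cdot\|^2$ is convex.*

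**(c)** *If $z\in X$ and $\varphi(z)\le\varphi(a)$, then $w(z)\in D$ and $F(w(z))\le\varphi(z)+\mu$.*

**(d)** *The anchor is always good in the general mode, and is good with probability at least $1/2$ in the interior mode. For a good anchor, $0\le d(t)\le4\omega$ whenever $t\ge\varphi(\bar x)+\mu$.*

*Proof.* (a) Only the general mode needs comment. There $D$ is an affine image of a truncated cone over $X$, and both endpoints lie in $X$ because $0\in X$. Let $s_y,s_w\in[1/2,1]$ be the values of $1-\tau$ at $y$ and $w$. The identity for $e_1$ holds with $\lambda'=\lambda s_w/((1-\lambda)s_y+\lambda s_w)$. The Lipschitz bound follows from $\|x/s-x'/s'\|\le2\|x-x'\|+2|s-s'|$.

(b) The bounds follow from (2.3). Convexity is clear in the general mode. In the interior mode it follows from $3\sigma/\tau^2\ge2\omega$.

(c) The halfspace constraint holds by (2.1). Both endpoints are within $\tau_0\le\mu/\Lambda$ of $z$.

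(d) Combine (2.3), Lemma 3.1, and Assertions (b) and (c). ∎

Given $w\in D$, let $s=\min\{\sigma,\|e_1(w)-e_0(w)\|\}$. The *test points* of $w$ are $r+1$ equally spaced points on the segment of length $s$ that starts at $e_0(w)$ and points toward $e_1(w)$, including its two ends. If $h(w)\le5\omega$, they lie in $X$. In the interior mode, this is because $\|e_0(w)\|^2\le5$.

**Theorem 3.4 (Chord alternative).** *There is a constant $c_0=c_0(p)\ge1$ with the following property. Suppose that $w\in D$, $t\in\mathbb R$ and $E\ge\mu$ satisfy*
$$h(w)\le5\omega,\qquad F(w)\le t+E,\qquad t+c_0E<\varphi(a).$$
*Then either $\varphi<t-E$ at some test point of $w$, or $d(t+c_0E)\le h(w)-2\sigma$.*

*Proof.* Write $w=(x,\tau)$. We have $s>0$, since $s=0$ would force $x=a$. Assume that the first alternative fails. By quasiconvexity, $|\varphi-t|\le E$ at every test point.

On the line through the chord, $T_x-t$ is a polynomial of degree at most $r$. By (2.2) and $s^p\le\mu\le E$, it is bounded by $2E$ at the test points. Lagrange interpolation and another use of (2.2) give, for a suitable $c_0$,
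$$\varphi(z)\le t+c_0E\quad\text{for all }z\in C\text{ on this line with }\|z-x\|\le8s.\tag{3.1}$$
We now construct $w'\in D$ with $F(w')\le t+c_0E$ and $h(w')\le h(w)-2\sigma$.

*General mode.* The line contains $a=0$, and $\varphi(a)>t+c_0E$. Thus $\|x\|>8s$.

If $s=\sigma$, take $w'=((1-2\sigma/\|x\|)x,\tau)$. Its first endpoint satisfies (3.1), and its second lies between the first and $e_1(w)$. The term $\|x\|$ of $h$ falls by $2\sigma$, and no other term grows.

If $s<\sigma$, then $s=\tau\|x\|/(1-\tau)$, so $\tau<1/9$. Take $w'=((1-2\tau)e_1(w),2\tau)$. The second endpoint is unchanged and the first moves by $s$. The logarithmic term falls by $3\sigma\log2>2\sigma$, and no other term grows.

*Interior mode.* Here $s=\tau$ and $\|x\|<3$. If $\tau\le\sigma/2$, take $w'=(x,2\tau)$; the cost falls by $3\sigma\log 2$.

Otherwise take $w'=(x+3\sigma u,\tau)$. Both endpoints lie in $X$ and within $7s$ of $x$. By (3.1), their values are below $\varphi(a)$, so (2.1) shows that $w'\in D$. Since $\omega\le1/32$,
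$$h(w')-h(w)\le-3\sigma+\omega(18\sigma+9\sigma^2)\le-2\sigma.\qquad∎$$

## 4. High-order level-projection algorithm

The algorithm alternates between a descent step and approximate projections. Both use the following search, which requires no convexity of the objective.

### 4.1. Contraction search

**Lemma 4.1 (Descent or blocking).** *Let $Z$ be compact and convex, and let $\Phi:Z\to\mathbb R$ be continuous. Suppose that, for each $o\in Z$, two calls provide a continuous model $\Phi_o$ with*
$$|\Phi(w)-\Phi_o(w)|\le3^p\|w-o\|^p,\qquad\forall w\in Z.$$
*Given $z,v\in Z$ and $\eta\ge\mu$, a procedure $\operatorname{Search}(\Phi,z,v,\eta)$ uses $O(\mathcal L)$ calls, returns $y\in Z$ with $\Phi(y)\le\Phi(z)$, and reports one of the following:*

**(a)** *descent: $\Phi(y)\le\Phi(z)-\eta\theta/4$;*

**(b)** *blocking: for some $\lambda\in(0,\bar\lambda]$,*
$$\Phi(y+\lambda(w-y))>\Phi(y)-\eta\lambda,\qquad\forall w\in Z\cap B(v;m).\tag{4.1}$$

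*Proof.* Let $W=Z\cap B(v;m)$, $\theta_i=2^{-i}\theta$, and $\lambda_i=1-e^{-\theta_i}\in[\theta_i/2,\theta_i]$. Define
$$W_i(y)=(1-\lambda_i)y+\lambda_iW\subseteq Z.$$
Since $W$ is convex and $(1-\lambda_{i+1})^2=1-\lambda_i$,
$$y'\in W_{i+1}(y)\ \Longrightarrow\ W_{i+1}(y')\subseteq W_i(y).\tag{4.2}$$

To *probe* $W_i(y)$, minimize over it the model centered at $(1-\lambda_i)y+\lambda_iv$, and evaluate $\Phi$ at the resulting point $y'$. This takes $O(1)$ calls and gives
$$\Phi(y')\le\min_{W_i(y)}\Phi+\epsilon_i\theta_i,\qquad\epsilon_i:=2\cdot3^p\theta_i^{p-1}m^p.$$
For small $c$, the definition of $\theta$ gives $\sum_i\epsilon_i\le\mu/4$. Put $b_i=\eta/4+\epsilon_0+\dots+\epsilon_i\le\eta/2$. Call $y$ *$i$-blocked* if
$$\min_{W_i(y)}\Phi>\Phi(y)-b_i\theta_i.$$

First probe $W_0(z)$. Either the result satisfies (a), or $z$ is $0$-blocked.

Now let $y$ be $i$-blocked, and let $y'$ result from probing $W_{i+1}(y)$. If $\Phi(y')>\Phi(y)-b_i\theta_{i+1}$, then $y$ is $(i+1)$-blocked. Otherwise, (4.2) gives
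$$\min_{W_{i+1}(y')}\Phi>\Phi(y)-2b_i\theta_{i+1}\ge\Phi(y')-b_i\theta_{i+1},$$
so $y'$ is $(i+1)$-blocked and has a smaller value. After $O(\mathcal L)$ probes, $\lambda_i\le\bar\lambda$. Since $b_i\theta_i\le\eta\lambda_i$, Assertion (b) follows. ∎

### 4.2. Descent and projection steps

The method maintains two compact convex sets, initialized as
$$Q=X,\qquad P=\{w\in D:h(w)\le4\omega\}.$$
They persist from one step to the next and only shrink. We call each update of $Q$ or $P$ a *cut*.

> **Algorithm 1. Descend$(x)$**
>
> 1. Set $y=x$.
> 2. While $\varphi(y)>\varphi(x)-\mu$:
>    - Let $v$ be the point of least norm in $Q$. Set $y=\operatorname{Search}(\varphi,y,v,\mu)$, with $Z=X$.
>    - If blocking is reported, store $y$ and intersect $Q$ with $\{w:\langle\nabla\varphi(y),w-y\rangle\le-2\mu\}$.
>    - If $Q=\emptyset$, stop the whole method and output the point given by Lemma 4.2.
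> 3. Return $y$.

**Lemma 4.2 (Descent step).** *Each execution of Descend contains $O(1/\theta)$ descents. All executions together contain $O(m^{-2})$ cuts. If $Q=\emptyset$, the stored data determine $\hat x\in X$ with $\|\hat x-\bar x\|\le1/2$.*

*Proof.* Each descent lowers $\varphi$ by at least $\mu\theta/4$, which gives the first claim.

If blocking occurs, (4.1) and (2.4) give $\langle\nabla\varphi(y),w-y\rangle>-2\mu$ on $X\cap B(v;m)$. The cut therefore removes this whole set. The next least-norm point $v'$, if there is one, satisfies
$$\|v'\|^2\ge\|v\|^2+\|v'-v\|^2>\|v\|^2+m^2.$$
Since $X\subseteq B(0;4)$, this proves the second claim.

Suppose that $Q=\emptyset$, and let $y_k$ be the stored points. By the minimax theorem, there are convex weights $\pi_k$ with
$$\sum_k\pi_k\langle\nabla\varphi(y_k),w-y_k\rangle\ge-2\mu,\qquad\forall w\in X.$$
Finding them requires no further calls. Put $\hat x=\sum_k\pi_ky_k$. Taking $w=\bar x$ and using (2.1) and Jensen's inequality gives $\|\hat x-\bar x\|^q\le2\mu\kappa\le2^{-q}$. ∎

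The projection step approximately minimizes $h$ over the chords of the current sublevel set. It may exceed the current level by a controlled amount.

> **Algorithm 2. Project$(x,\eta)$**
>
> 1. Set $t=\varphi(x)$ and $y=w(x)$. Throughout, $v$ is the minimizer of $h$ on the current set $P$, and
> $$\Phi(w)=\max\{F(w),t+\eta\}+8\eta\log\Big(1+\frac{(h(w)-h(v))_+}\sigma\Big).$$
> 2. While $P\ne\emptyset$ and $h(y)>h(v)+\sigma$:
>    - Set $y=\operatorname{Search}(\Phi,y,v,\eta)$, with $Z=D$.
>    - If blocking is reported and $h(y)>h(v)+\sigma$, add to $P$ the constraints
> $$\langle\nabla\varphi(e_i(y)),e_i(w)-e_i(y)\rangle\le0\quad\text{for each }i\text{ with }\varphi(e_i(y))\ge t.$$
> 3. Return $y$ if $P\ne\emptyset$. Otherwise return nothing.

A model for $\Phi$ is obtained by replacing $\varphi(e_i(w))$ with $T_{e_i(o)}(e_i(w))$. By (2.2) and Lemma 3.3(a), it has the accuracy required in Lemma 4.1. Put $A=1+8\log(1+6/\sigma)=O(\mathcal L)$.

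**Lemma 4.3 (Projection step).** *Suppose that Project is executed repeatedly with $x\in X$, $\eta\ge\mu$, and nonincreasing levels $t\le\varphi(a)$. The following statements hold:*

**(a)** *Each execution contains $O(A/\theta)$ descents.*

**(b)** *All executions together contain $O(m^{-2}+\omega/\sigma)$ cuts.*

**(c)** *Every returned chord satisfies $F(y)\le t+A\eta$ and $h(y)\le5\omega$. If the anchor is good and $t\ge\varphi(\bar x)+\mu$, a chord is returned and $h(y)\le d(t)+\sigma$.*

*Proof.* (a) By Lemma 3.3, initially $\Phi(y)\le t+A\eta$. Cuts can only increase $h(v)$, and hence only decrease $\Phi$. Thus $\Phi(y)$ never increases during an execution. It stays above $t$, and each descent lowers it by at least $\eta\theta/4$.

(b) Consider a cut at $y$ that leaves $P$ nonempty. Let $v$ and $v'$ be the old and new minimizers. Since $h(v)\in[0,4\omega]$, it suffices to prove
$$h(v')\ge h(v)+\min\{\omega m^2,\sigma/2\}.$$
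Suppose this fails. Strong convexity gives $h(v')\ge h(v)+\omega\|v'-v\|^2$, so $v'\in B(v;m)$. Put $y_\lambda=y+\lambda(v'-y)$, with $\lambda$ from (4.1).

If $\varphi(e_i(y))\ge t$, then the new constraint, Lemma 3.3(a) and (2.4) give $\varphi(e_i(y_\lambda))\le\varphi(e_i(y))+\mu\lambda$. Otherwise, (2.4) gives $\varphi(e_i(y_\lambda))\le t+\eta$. So the first term of $\Phi$ grows by at most $\eta\lambda$ from $y$ to $y_\lambda$.

The function $G=(h-h(v))_+$ is convex, with $G(y)>\sigma$ and $G(v')<\sigma/2$. Therefore
$$\log\frac{\sigma+G(y_\lambda)}{\sigma+G(y)}\le\lambda\,\frac{G(v')-G(y)}{\sigma+G(y)}\le-\frac\lambda4.$$
It follows that $\Phi(y_\lambda)\le\Phi(y)-\eta\lambda$, where $\Phi$ is the function used before the cut. This contradicts (4.1).

(c) The first two bounds follow from $F(y)\le\Phi(y)$ and $h(y)\le h(v)+\sigma$. By (2.1), no cut made so far removes a chord with $F\le t$. Under the stated assumptions, Lemma 3.3(d) shows that a chord attaining $d(t)$ belongs to $P$. Hence $P\neq\emptyset$ and $h(v)\le d(t)$. ∎

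### 4.3. Complexity analysis

Let $J=O(\mathcal L)$ be the least integer with $2^J\mu>10\Lambda$.

> **Algorithm 3. Level-projection method**
>
> 1. Construct the anchor $a$, initialize $P$ and $Q$, and set $x=a$.
> 2. Repeat until Descend stops the method:
>    - For $\eta=2\mu,4\mu,\dots,2^J\mu$, run Project$(x,\eta)$. Evaluate $\varphi$ at the test points of every returned chord.
>    - Run Descend$(x)$.
>    - Replace $x$ by the best point among its output and these test points.

**Theorem 4.4 (Upper bounds).** *Let $p>1$, $q\ge2$ and $\kappa\ge2$. A point $\hat x\in C$ with $\|\hat x-\bar x\|\le R/2$ can be found:*

**(a)** *for every $C$, deterministically, with $O(\kappa^{\beta_p}\log^6(\kappa\Lambda))$ calls;*

**(b)** *for interior problems, by an always correct randomized method, with $O(\kappa^{\alpha_p}\log^6(\kappa\Lambda))$ calls in expectation.*

*Proof.* By Lemma 4.2, any output of Algorithm 3 is correct. We bound its cost when the anchor is good.

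A completed iteration lowers $\varphi$ by at least $\mu$ and by at most $8\Lambda$. In particular, it starts at a level $t\ge\varphi(\bar x)+\mu$. Assign it to the *class* $\eta\in\{2\mu,\dots,2^J\mu\}$ for which its decrease lies in $[\eta/2,\eta)$.

In an iteration of class $\eta$, all test points of the chord returned by Project$(x,\eta)$ have values above $t-\eta$. Lemma 4.3(c) and Theorem 3.4, with $E=A\eta$, therefore give
$$t+c_0A\eta<\varphi(a)\ \Longrightarrow\ d(t+c_0A\eta)\le d(t)-\sigma.\tag{4.3}$$

Let $t_1>t_2>\cdots$ be the starting levels of the iterations of class $\eta$. Consecutive levels differ by at least $\eta/2$. With $k=\lfloor2c_0A\rfloor+1$, we have $t_{i+k}+c_0A\eta<t_i\le\varphi(a)$. Since $d$ is nonincreasing, (4.3) gives
$$d(t_{i+k})\ge d(t_i)+\sigma.$$
All these values lie in $[0,4\omega]$. Hence each class has $O(\mathcal L\omega/\sigma)$ iterations, and there are $O(\mathcal L^2\omega/\sigma)$ iterations in total.

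Every search leads to a descent, leads to a cut, or ends an execution of Project. By Lemmas 4.2 and 4.3, an iteration contains $O(\mathcal L^2/\theta)$ searches other than cuts. Including the cuts and the construction of the anchor, the number of calls is
$$O\Big(\frac{\mathcal L^5\omega}{\sigma\theta}+\frac{\mathcal L}{m^2}\Big)=O\Big(\mathcal L^6\Big[\omega\mu^{-1/p}\Big(\frac{m^p}\mu\Big)^{\frac1{p-1}}+m^{-2}\Big]\Big).\tag{4.4}$$

(a) Here $\omega=1$ and $m^p/\mu=\mu^{-(p-1)/(3p-2)}$. Both terms in brackets equal $\mu^{-\beta_p}$.

(b) Here $\omega=m$ and $m^p/\mu=\mu^{-2(p-1)/(4p-3)}$. The first term is $(m^p/\mu)^{(2p-1)/(p(p-1))}=\mu^{-\alpha_p}$, which equals the second. Abort any run that exceeds the bound (4.4), and restart with a new anchor. By Lemma 3.3(d), the expected number of runs is at most two. ∎

**Corollary 4.5 (Complexity in distance to the minimizer).** *Let $\zeta=\beta_p$, or let $\zeta=\alpha_p$ for interior problems, with cost measured in expectation. For $0<\varepsilon\le R/12$, a point within $\varepsilon$ of $\bar x$ can be found with:*

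**(a)** *$\widetilde O(1+\kappa^\zeta)+O(\log\log(R/\varepsilon))$ calls if $p>q$;*

**(b)** *$\widetilde O\big(1+(L\varepsilon^{p-q}/\rho)^\zeta\big)$ calls if $p\le q$.*

*The hidden factors are powers of $\log((2+\kappa)\Lambda)$ and, in (b), of $\log(R/\varepsilon)$.*

*Proof.* Apply Theorem 4.4 with radii $R_k=2^{-k}R$ and condition numbers $\max\{2,\kappa_k\}$, where $\kappa_k=LR_k^{p-q}/\rho$. The balls $B(x^k;5R_k)$ are nested, so interior problems stay interior. The corresponding values of $\Lambda$ are $O(2^{kp}\Lambda)$. Summing the costs proves (b).

For (a), stop these restarts once $\kappa_k\le1/16$. From then on, as in the local theory of tensor methods [5], let $x^{k+1}$ minimize $T_{x^k}$ on $C\cap B(x^k;R_k)$. By (2.2),
$$\tfrac\rho4\|x^{k+1}-\bar x\|^q\le\varphi(x^{k+1})-\varphi(\bar x)\le2LR_k^p.$$
We may thus take $R_{k+1}=(8\kappa_k)^{1/q}R_k$. Then $8\kappa_{k+1}=(8\kappa_k)^{p/q}$, so $O(\log\log(R/\varepsilon))$ further calls suffice. ∎

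**Remark 4.6 (Comparison with HiPPA).** Let $p\ge2$ and $\gamma=1/L$ in HiPPA. Put $s=\|x^{k+1}-x^k\|>0$ and $\delta_k=\|x^k-\bar x\|$. The optimality condition and (2.1) give
$$\delta_k^2-\delta_{k+1}^2\ge s^2+2(\rho/L)\delta_{k+1}^qs^{2-p}\ge(\rho\delta_{k+1}^q/L)^{2/p}.$$
This yields the bound $O(\kappa^{2/p})$ in Table 1. Algorithm 3 achieves a smaller exponent using only Taylor polynomials.

## 5. Lower complexity bounds

Our hard functions are logarithms of ratios of a convex function to a concave one. They link $M$ convex chains, each of length $\ell$. Smoothness forces the constraints from completed chains to keep moving as the level falls, and this limits $M$. A suitable feasible set lets these constraints be averaged, which permits a much larger $M$.

### 5.1. A local soft maximum

**Lemma 5.1 (Soft maximum).** *Let $K\ge\max\{r+2,\log k\}$ be an integer. For $z\in\mathbb R^k$, define $S(z)$ by*
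$$\sum_{i=1}^k(1+z_i-S(z))_+^K=1.$$
*The following statements hold:*

**(a)** *$S$ is convex and $\max_i z_i\le S(z)\le\max_i z_i+1$. Entries below $\max_i z_i-1$ do not contribute to the equation.*

**(b)** *$S\in C^{r+1}$. Its derivatives of orders $1,\dots,r+1$ have norm at most $K^{O(1)}$ as multilinear forms on $(\mathbb R^k,\|\cdot\|_\infty)$.*

**(c)** *If $y_1,\dots,y_k$ are convex functions with $\max_i y_i>0$, then $H=\exp S(\log y_1,\dots,\log y_k)$ is convex. Here $\log y=-\infty$ for $y\le0$.*

*Proof.* (a) The function $s\mapsto\sum_i(1+z_i-s)_+^K$ decreases strictly while it is positive. It is at least $1$ at $\max_i z_i$ and vanishes at $\max_i z_i+1$. The epigraph of $S$ is a sublevel set of this jointly convex function of $(z,s)$.

(b) Put $\eta_i=(1+z_i-S)_+\in[0,1]$. Then $\sum_i\eta_i^{K-1}\ge1$, so the implicit function theorem applies. Hölder's inequality gives $\sum_i\eta_i^{K-j}\le k^{j/K}\le e^j$ for $j\le r+1$.

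Differentiate the defining equation $j$ times in directions of sup-norm at most one. This expresses $K(\sum_i\eta_i^{K-1})D^jS$ as a sum of $O(1)$ terms. Each is bounded by $(eK)^j$ times a fixed polynomial in the norms of lower derivatives of $S$. Induction proves the bound.

(c) The function $\psi(y)=(1+\log y)_+^K$ is nondecreasing and convex on $(-\infty,1]$. For $s>0$, we have $H(x)\le s$ exactly when $\sum_i\psi(y_i(x)/s)\le1$, and this forces every argument to be at most one.

Let $s=H(x)$ and $s'=H(x')$, and let $x_\lambda,s_\lambda$ be the corresponding convex combinations. Then
$$\frac{y_i(x_\lambda)}{s_\lambda}\le\frac{\lambda s}{s_\lambda}\frac{y_i(x)}s+\frac{(1-\lambda)s'}{s_\lambda}\frac{y_i(x')}{s'}.$$
Applying $\psi$ and summing gives $H(x_\lambda)\le s_\lambda$. ∎

### 5.2. The hard instances

Fix an integer $\ell\ge2$. Put $\Gamma=\lfloor\ell^{1-1/p}\rfloor$ and $\delta=1/(4\ell)$. Let
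$$M=\begin{cases}\Gamma^2\ell&\text{in the general case},\\ \Gamma&\text{in the interior case},\end{cases}\qquad N=M\ell,\qquad R=6\sqrt N,\qquad x^0=0.$$
The instance depends on random orthonormal vectors $u_1,\dots,u_N$. Write $\xi_k=\langle u_k,x\rangle$, and divide the indices into blocks $I_j=\{(j-1)\ell+1,\dots,j\ell\}$.

*Interior case.* Take $C=B(0;5R)$ and a uniformly random orthonormal frame.

*General case.* Take a rooted tree of depth $N$ in which every internal vertex has $n_0$ children. Give each nonroot vertex its own coordinate. Let $C$ be the convex hull of the vectors $6\cdot\mathbf 1_\pi$, where $\pi$ ranges over the paths starting at the root, including the empty path. Thus $0\in C\subseteq B(0;R)$. Let $u_1,\dots,u_N$ be the coordinate vectors along a uniformly random path to a leaf. The set $C$ does not depend on this path, and
$$6\ge\xi_1\ge\xi_2\ge\dots\ge\xi_N\ge0\qquad\text{on }C.\tag{5.1}$$

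We use the following convex *pieces*, each with a weight.

- **Chain pieces**, for $1\le j\le M$, with weight $10^{-j}$:
$$a_j(x)=\delta\,S\Big(\big((3-i/\ell-\xi_{(j-1)\ell+i})/\delta\big)_{i=1}^\ell\Big).$$
- **Affine pieces of level $t$**, for $1\le t\le M$, with weight $10^{-t-1}$. In the interior case they are
$$b_{t,k}(x)=4+\frac{t-j}M-\xi_k,\qquad k\in I_j,\quad j\le t.$$
In the general case they are
$$b_{t,J}(x)=4+\sqrt{\frac JM}-\frac1{J\ell}\sum_{k=(t-J)\ell+1}^{t\ell}\xi_k,\qquad1\le J\le t.$$
- **The constant piece** $1$, with weight $10^{-M-2}$.

Let $y_i$ range over the weighted pieces, and form $H$ as in Lemma 5.1(c). All soft maxima use $K=O(\log\ell)$. Define
$$\varphi(x)=\log\frac{H(x)}{V(x)},\qquad V(x)=2-\frac{\|x\|^2}{25R^2}.$$
Note that $1\le V\le2$ on $C$. Let $\varphi^{(s)}$ be the function obtained by replacing $\xi_k$ with $0$ in all pieces, for every $k>s$.

**Proposition 5.2 (Properties of the instances).** *In both cases, the following statements hold:*

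**(a)** *$\varphi$ satisfies (1.2) on $C$ with $\rho=c_qR^{-q}$, where $c_q>0$ depends only on $q$.*

**(b)** *$\varphi$ satisfies (1.3) on $C$ with $L=O(\ell^{p-1}\log^{O(1)}\ell)$.*

**(c)** *The minimizer satisfies $\|\bar x\|\le R$ and $\langle u_k,\bar x\rangle>1$ for all $k$.*

**(d)** *If $x\in C$ and $|\xi_k|<\delta$ for all $k\ge s$, then $\varphi=\varphi^{(s)}$ in a neighborhood of $x$.*

*Proof.* (a) Let $t=\max\{\varphi(x),\varphi(x')\}$ and $x_\lambda=\lambda x+(1-\lambda)x'$. Convexity of $H$ gives
$$H(x_\lambda)\le e^t\Big(V(x_\lambda)-\lambda(1-\lambda)\frac{\|x-x'\|^2}{25R^2}\Big).$$
Hence $\varphi(x_\lambda)\le t-\lambda(1-\lambda)\|x-x'\|^2/(50R^2)$. The claim follows from $\|x-x'\|\le10R$ and $q\ge2$.

(b) Fix $x\in C$. Call a piece *active* if its weighted value is at least $e^{-1}\max_i y_i(x)$. Active pieces are positive, and the other pieces do not affect $H$ near $x$. We first show that active pieces cannot be close to zero.

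Suppose that $a_j$ is active. By Lemma 5.1(a), $a_j>0$ implies $\xi_k<3$ for some $k\in I_j$. In the interior case, this gives $b_{j,k}\ge1$. In the general case, (5.1) gives $b_{j+1,1}\ge1$ if $j<M$; if $j=M$, we use the constant piece. Comparing weights yields
$$a_j\ge\frac1{100e}.\tag{5.2}$$

Suppose next that an affine piece $b$ of level $t<M$ is active. In the interior case,
$$b_{t+1,k}=b_{t,k}+\frac1M\ge\frac1M=\frac{\|\nabla b_{t,k}\|}\Gamma.$$
In the general case, (5.1) shows that including the next block cannot increase the average. Therefore
$$b_{t+1,J+1}\ge b_{t,J}+\frac{\sqrt{J+1}-\sqrt J}{\sqrt M}\ge\frac1{3\sqrt{JM}}=\frac{\|\nabla b_{t,J}\|}{3\Gamma}.$$
For $t=M$, compare with the constant piece. In all cases, an active affine piece satisfies
$$\|\nabla b\|/b\le30e\,\Gamma.\tag{5.3}$$

For the rest of this part, $\lesssim$ hides constants and powers of $\log\ell$. Lemma 5.1(b), (5.2) and (5.3) give, for active pieces and $1\le i\le r+1$,
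$$\|D^i\log a_j\|\lesssim\ell^{i-1},\qquad\|D^i\log b\|\lesssim\Gamma^i.$$
Put $z=(\log y_i)_i$. By the chain rule, $D^r\log H$ is a sum of $O(1)$ terms
$$D^kS(z)[D^{r_1}z,\dots,D^{r_k}z],\qquad r_1+\dots+r_k=r.$$
Split each argument into its chain coordinates and its affine coordinates. Each resulting term is continuously differentiable, and inactive coordinates contribute zero to it. Since $1\le\Gamma\le\ell$:

- a term with only affine arguments has norm $\lesssim\Gamma^r$ and derivative $\lesssim\Gamma^{r+1}$;
- a term with a chain argument has norm $\lesssim\ell^{r-1}$ and derivative $\lesssim\ell^r$.

On a convex set, a function bounded by $A_1$ whose derivative is bounded by $A_1A_2$ is $\nu$-Hölder with constant $2A_1A_2^\nu$, for $0<\nu\le1$. Taking $\nu=p-r$ gives a Hölder constant $\lesssim\Gamma^p+\ell^{p-1}\le2\ell^{p-1}$. The term $\log V$ contributes $O(1)$.

(c) The point $x^\sharp=6\sum_ku_k$ lies in $C$ and has norm $R$. All nonconstant pieces are negative there, so $H(x^\sharp)=10^{-M-2}=\min H$. Thus $\varphi(\bar x)\le\varphi(x^\sharp)$ implies both $\|\bar x\|\le R$ and $H(\bar x)\le2\cdot10^{-M-2}$. In particular, $a_j(\bar x)<1$ for every $j$. Since $a_j\ge2-\xi_k$ for $k\in I_j$, the claim follows.

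(d) Let $s\in I_j$. Work near $x$, and allow each $\xi_k$ with $k>s$ to take any value in $(-\delta,\delta)$. In the soft maximum defining $a_j$, the entry for $s$ exceeds every later entry by more than $2$. Hence $a_j$ does not depend on the later coordinates, and $a_j>2-\delta\geq 7/4$.

Every other piece involving one of those coordinates has value at most $6$ and weight at most $10^{-j-1}$. In the general case, this uses $\xi_k(x)\ge0$. Since $6/10<7/(4e)$, none of these pieces is active. ∎

### 5.3. Optimality of the exponents

**Theorem 5.3 (Lower bounds).** *For every $p>1$ and $q\ge2$, there are constants $\kappa_0$ and $c_1$ with the following property. Let $L,\rho,R>0$ satisfy $\kappa\ge\kappa_0$.*

**(a)** *There is a polytope $C$ such that every randomized method making at most $\kappa^{\beta_p}/\log^{c_1}\kappa$ calls fails, on some instance over $C$, to return a point within $R/12$ of $\bar x$ with probability at least $3/4$.*

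**(b)** *The same holds for interior problems, with $C=B(x^0;5R)$ and with $\alpha_p$ in place of $\beta_p$.*

*The instances satisfy (1.2), (1.3), $\|x^0-\bar x\|\le R$ and $\Lambda\le\kappa^{O(1)}$.*

*Proof.* First consider the instances of Section 5.2 and a method making $T\le N/2$ calls. By averaging over its random seed, it suffices to treat deterministic methods. Projection onto $C$ can only improve the output, so we regard the output as a further query $x^{T+1}\in C$.

Simulate the method, answering its $s$th query $x^s$ with $\varphi^{(s)}$. Then $x^s$ depends only on $u_1,\dots,u_{s-1}$. We claim that, with probability at least $3/4$,
$$|\langle u_k,x^s\rangle|<\delta\qquad\text{for all }s\le T+1\text{ and }k\ge s.\tag{5.4}$$

In the general case, condition on $u_1,\dots,u_{s-1}$. The coordinates of $x^s$ at the children of the current vertex are nonnegative and sum to at most $6$. Hence $\langle u_s,x^s\rangle\ge\delta$ has probability at most $6/(n_0\delta)$. By (5.1) and a union bound, the claim holds for $n_0\ge24N/\delta$.

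In the interior case, each $u_k$ with $k\ge s$ is conditionally uniform on the unit sphere of a subspace of dimension at least $n-N$. By Chebyshev's inequality, a given pair $(s,k)$ violates (5.4) with probability at most $25R^2/(\delta^2(n-N))$. The claim holds for $n\ge N+100N^2R^2/\delta^2$.

On the event (5.4), Proposition 5.2(d) shows by induction that the simulation agrees with the run on $\varphi$. Proposition 5.2(c) then gives
$$\|x^{T+1}-\bar x\|\ge\tfrac34\sqrt{N-T}\ge\tfrac34\sqrt{N/2}>R/12.$$

It remains to express $N$ in terms of $\kappa$. By Proposition 5.2(a) and (b), the condition number of the instance is $O(\ell^{p-1}N^{p/2}\log^{O(1)}\ell)$. In the general case, $N=\Theta(\ell^{4-2/p})$, and this bound is $\widetilde O(\ell^{3p-2})$. In the interior case, $N=\Theta(\ell^{2-1/p})$, and it is $\widetilde O(\ell^{2p-3/2})$. The ratios of the exponents are
$$\frac{4-2/p}{3p-2}=\beta_p,\qquad\frac{2-1/p}{2p-3/2}=\alpha_p.$$

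Choose the largest $\ell$ for which the bound on the condition number is at most the prescribed $\kappa$. Rescale $x$ and $\varphi$ to obtain the prescribed $R$ and $\rho$. The Hölder constant is then at most $L$. Finally, the derivative bounds in the proof of Proposition 5.2(b) are polynomial in $\ell$, so $\Lambda\le\kappa^{O(1)}$. ∎

Theorem 5.3 also shows that the powers in Corollary 4.5 cannot be lowered. For $p\ge q$ it applies directly, and for $p<q$ it applies with $R=12\varepsilon$.

## 6. Conclusion

For every order of smoothness $p>1$ and every degree $q\ge2$, we have determined the dimension-free oracle complexity of uniformly quasiconvex minimization up to logarithmic factors:

- Over a general closed convex set, the exponent is $1/p+1/(3p-2)$, for deterministic and randomized methods alike.
- For interior problems, the randomized exponent is $(4p-2)/(p(4p-3))$.
- For $p>q$, these costs are followed by only $O(\log\log(R/\varepsilon))$ calls, in agreement with the superlinear regime of HiPPA.

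The results concern oracle calls. We have not bounded the arithmetic cost of the model problems in Lemma 4.1, which can be nonconvex. The polytope in Theorem 5.3(a) has dimension exponential in a power of $\kappa$, whereas polynomial dimension suffices in Theorem 5.3(b). For deterministic methods on interior problems, our bounds place the exponent between $\alpha_p$ and $\beta_p$ without determining it.
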